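# Diffusion Models Without Phase Transitions Can Be Trained in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

General bounds for diffusion training avoid the curse of dimensionality by assuming that a small network represents the score and that this network can be found. We remove both assumptions for a large nonparametric class. We require that the posterior covariance of the data, given its noisy version, stay bounded with high probability along the noising process. In physical terms, the process meets no phase transition. Transitions at the highest noise levels, where well-separated modes split, are allowed.

Under this condition, clipped SGD on the output layer of a random two-layer ReLU network trains a diffusion model to total variation error $\varepsilon$, at any constant final noise level, with $\exp(\operatorname{polylog}(d/\varepsilon))$ samples and time. We show that quasi-polynomially many samples are necessary. If there is no transition at the highest noise levels either, polynomial time suffices to reach the Bayes-optimal denoising error up to any constant per coordinate. The main step is a unique continuation argument showing that the score is close to a low-degree polynomial.

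## 1 Introduction

A diffusion model learns a distribution $q$ on $\mathbb R^d$ by learning to remove noise from it. Let $X\sim q$, let $B_t$ be an independent Brownian motion, and let $q_t$ be the density of $Y_t=X+B_t$. This is the usual Ornstein–Uhlenbeck forward process after rescaling space and time. The *score* $s_t=\nabla\log q_t$ and the *denoiser* $m_t(y)=\mathbb E[X\mid Y_t=y]$ satisfy Tweedie's formulas
$$m_t(y)=y+t\,s_t(y),\qquad \nabla m_t(y)=\tfrac1t\operatorname{Cov}(X\mid Y_t=y).\tag{1}$$

Given score estimates $\hat s_t$, the DDPM sampler [HJA20] starts from $\mathcal N(0,tI_d)$ at a large $t$. It moves from level $b$ to level $a<b$ by
$$y\ \leftarrow\ y+(b-a)\hat s_b(y)+\sqrt{a(b-a)/b}\;Z,\tag{2}$$
and stops at a level $\sigma^2>0$. Here and below, $Z\sim\mathcal N(0,I_d)$. Accurate estimates give accurate samples [CCL+23, BDDD24], so the difficulty lies in training.

Gupta, Parulekar, Price and Xun [GPPX24] showed that polynomially many samples suffice, provided that a network of polynomial size approximates the scores and the training objective is minimized globally. They leave the analysis of SGD open. Neither proviso is automatic. Most distributions have no small score network, and score estimation can be cryptographically hard even when it is statistically easy [Son24]. Nonparametric analyses avoid the first proviso, but their bounds are exponential in $d$ [OAS23, WWY24, ZYLL24]. This leads to our question.

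> Which property of the data makes its scores both representable and efficiently learnable in high dimension?

Statistical physics suggests an answer. In many solvable models, denoising becomes hard in connection with a phase transition along the noising process [ZK16, GDKZ24]. A transition shows up as a blow-up of the *susceptibility* $\|\operatorname{Cov}(X\mid Y_t)\|_{\rm op}$. We prove that when this quantity stays bounded, training succeeds, whatever the form of the distribution. The following algorithm suffices.

**Setting 1.1.** Draw independent $w_k\sim\mathcal N(0,I_d)$ and $b_k\sim\mathrm{Unif}[-2\lambda,2\lambda]$, and let
$$\varphi(u)=W^{-1/2}\big(\mathrm{ReLU}(w_k\cdot u+b_k)\big)_{k\le W}.$$
To train level $t$, set $\Theta_0=0\in\mathbb R^{d\times W}$. For $i=0,\dots,n-1$, draw $X_i\sim q$ and $Z_i\sim\mathcal N(0,I_d)$, put $U_i=X_i/\sqrt t+Z_i$, and update
$$\Theta_{i+1}=\Theta_i-\mu\,\mathrm{clip}_{2c}\big(\Theta_i\varphi(U_i)+Z_i\big)\,\varphi(U_i)^\top .$$
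Here $\mathrm{clip}_c$ truncates each coordinate to $[-c,c]$. With $\bar\Theta=\frac1n\sum_{i<n}\Theta_i$, return $\hat s_t(y)=t^{-1/2}\mathrm{clip}_c(\bar\Theta\varphi(y/\sqrt t))$.

This is one pass of SGD on the denoising score matching loss, with clipped residuals. We measure time in arithmetic operations.

### 1.1 Our Results

Fix a final noise level $\sigma^2$ and parameters $\Gamma,\Lambda\ge1$ and $\delta\ge0$. We write $C$ for sufficiently large absolute constants. We make two assumptions.

- **A1.** $|X|\le R$ almost surely, where $\bar R:=R/\sigma\ge1$.
- **A2.** There is a measurable $L:[\sigma^2/2,R^2/\Lambda]\to[0,\Gamma]$ with $\exp\int L(t)\frac{dt}t\le\Gamma$ such that, for each $t$ in this interval,
$$\mathbb P\big[\|\nabla m_t(Y_t)\|_{\rm op}>L(t)\big]\le\delta .$$

By (1), if the susceptibility is at most $\chi$ with probability $1-\delta$ at each level, then A2 holds with $L(t)=\chi/t$ and $\Gamma=e^{2\chi/\sigma^2}$.

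A2 is a variant of the Lipschitz-score assumption used to analyze samplers. It is weaker in that it concerns only typical points, and stronger in that the Lipschitz constant must be integrable across scales. It places no condition on noise levels above $R^2/\Lambda$.

**Theorem 1.2.** *Let $\varepsilon\in(0,1)$ and $\ell=\log(2d\bar R/\varepsilon)$. Assume A1 and A2 with $\delta\le\exp(-C\Gamma^2\ell^4)$. There are hyperparameters and a schedule, depending only on $d,R,\sigma,\Gamma,\Lambda,\varepsilon$, for which Setting 1.1 uses*
$$\exp\big(C(\Gamma+\Lambda)^4\ell^5\big)$$
*samples and time and has the following guarantee. With probability $0.99$ over training, the law of the DDPM output is within $\varepsilon$ in total variation of $q_{\sigma^2}$.*

Since $W_2(q,q_{\sigma^2})\le\sigma\sqrt d$, the conclusion has the same form as that of [GPPX24]. It needs no representability assumption and no optimization oracle. The bound is quasi-polynomial whenever $\bar R\le\operatorname{poly}(d)$ and $\Gamma,\Lambda\le\operatorname{polylog}(d)$. To our knowledge, no subexponential bound was known for this class, even for the sample complexity alone.

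Denoising is cheaper than sampling.

**Theorem 1.3.** *Let $\eta\in(0,1)$ and $D=C\Gamma^2\log^3(2/\eta)$. Assume A1 and A2 with $\Lambda=1$ and $\delta\le(2d\bar R)^{-D}$. For every $t\ge\sigma^2$, Setting 1.1 uses $(2d\bar R\Gamma/\eta)^{O(D)}$ samples and time and gives a denoiser $\hat m_t(y)=y+t\hat s_t(y)$ with*
$$\mathbb E|\hat m_t(Y_t)-X|^2\le\mathbb E|m_t(Y_t)-X|^2+\eta\,td .$$

For constant $\Gamma,\eta$ and $\bar R\le\operatorname{poly}(d)$, this is polynomial time. So for any efficiently samplable prior, *a statistical–computational gap in Gaussian denoising requires a blow-up of the susceptibility.* More precisely, suppose that at constant noise $\sigma^2$ every polynomial-time estimator has excess risk at least $\eta\sigma^2d$. Then for every constant $\chi$, the susceptibility exceeds $\chi$ with inverse-polynomial probability at some level $t\ge\sigma^2/2$.

**Examples.** Appendix E checks A2 for the following distributions.

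- Distributions on $\{\pm1\}^d$ whose covariance is bounded under all external fields. These include high-temperature spin glasses, ferromagnets with bounded zero-field susceptibility, and homogeneous strongly Rayleigh measures.
- Marginals of these, with any number of hidden variables.
- Products and unknown rotations of these, and reweightings by an *arbitrary* function bounded above and below.
- Mixtures of polynomially many such components whose means are $R/\operatorname{polylog}(d)$ apart.

**Why the scores are simple.** In general, Lipschitz functions on $\mathbb R^d$ are far from every low-degree polynomial. Scores behave better because the densities $q_t$ are linked by the heat equation.

**Lemma 1.4 (Main Lemma).** *Let $j\ge1$ be an integer. Assume A1 and A2 with $\delta\le(2d\bar R)^{-C\Gamma^2j^3}$, and set*
$$D=\begin{cases}C\,\Gamma^2j^3&\text{if }\Lambda=1,\\ C\,\big(\Gamma^2j^3\log(2\bar R)+\Lambda^3j^4\big)&\text{if }\Lambda>1.\end{cases}$$
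*For every $t\ge\sigma^2$ and every unit vector $v$, there is a polynomial $p$ of degree at most $D$ with*
$$\mathbb E\,\big|\sqrt t\,v\cdot s_t(Y_t)-p(Y_t/\sqrt t)\big|\le2^{-j},\qquad \big(\mathbb E\,p(Z)^2\big)^{1/2}\le(2\bar R)^D .$$

For $\Lambda=1$, the degree depends on neither $d$ nor $R$. Section 4 shows that Theorem 1.2 has the right shape: $\exp(\Gamma^{\Omega(1)}\log^2d)$ samples can be necessary.

## 2 Related Work

**Training.** The bounds of [BMR20, GPPX24, KNS25] assume a hypothesis class that approximates the score, and analyze its empirical minimizer. Gaur et al. [GTK+26] replace the minimizer by SGD under a Polyak–Łojasiewicz condition, and keep the approximation error as an assumption. Gradient descent in the kernel regime is studied in [HRX24]. Small score networks are known for graphical models on which variational inference is accurate [MW23], and when the log-density relative to a Gaussian is itself a low-complexity network [CL24].

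The closest end-to-end result is due to Gatmiry, Kelner and Lee [GKL24]. They use piecewise polynomial regression to learn $q_{\sigma^2}$ in quasi-polynomial time when $q$ is supported on polynomially many balls of radius $\sigma\operatorname{polylog}(d)$. See [CKS24, DK24] for other algorithms for Gaussian mixtures. The distributions above can require exponentially many such balls.

**Phase transitions.** Evidence that transitions obstruct diffusion sampling appears in [GDKZ24, MV25]. The high-noise transitions allowed by A2 are called speciation in [BBDM24]. Low-degree polynomials are a standard proxy for efficient estimation [SW22].

Covariance bounds along the noising process are known to imply functional inequalities and fast mixing [CE22, BBD24], and weak versions of these when the bounds hold only with high probability [HMRW25]. The resulting algorithms need access to the density. Ours sees only samples.

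**Techniques.** Klartag and Putterman [KP23] proved that, for log-concave measures, a Rayleigh quotient decreases along the heat flow. Our inequality (3) is their computation with the curvature term retained. It is a form of parabolic frequency monotonicity [Poo96]. Passing from unique continuation to approximation by duality is the classical Runge argument; see [RS19] for a quantitative version. Polynomial approximation of Lipschitz functions under log-concave measures is studied in [BK25]. Lemma A.3 uses the mechanism of [CE22, HMRW25], and Lemma A.5 uses the standard splitting of a Gaussian into two independent parts. Our contribution is to obtain polynomial approximation of the score from these tools, with no convexity and with control only at typical points.

## 3 Proof Overview

### 3.1 Approximation

Rescale so that the target level is $t=1$. For $a<b$, define
$$K_{a,b}u(z)=\mathbb E[u(Y_a)\mid Y_b=z],\qquad P_hg(y)=\mathbb E\,g(y+\sqrt hZ).$$
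The operators $K_{a,b}:L^2(q_a)\to L^2(q_b)$ and $P_{b-a}:L^2(q_b)\to L^2(q_a)$ are adjoint.

**Information cannot vanish suddenly.** Let $|u|\le1$, and let $H(t)=\mathbb E\,[K_{1,t}u(Y_t)^2]$ measure how well $u(Y_1)$ can be predicted from $Y_t$. Its *frequency* is $N(t)=-tH'(t)/H(t)$. If $X=0$ and $u$ is a Hermite polynomial, the frequency equals the degree. In general, when $\delta=0$,
$$N'(t)\le\frac{L(t)}t\,N(t).\tag{3}$$
So the frequency grows by at most a factor $\Gamma$. If $u$ remains predictable after a little extra noise, then $H(t)$ decays no faster than a fixed power of $t$. Because $H$ stays this large, events of sufficiently small probability $\delta$ do not affect the argument.

**Duality.** The dual statement is that a lightly smoothed function $P_hg$ is close, under $q_1$, to a heavily smoothed function $P_{T-1}G$. The size of $G$ is at most a fixed power of $T$. Heavy smoothing multiplies the Hermite component of degree $k$ by $T^{-k/2}$, so only low degrees survive.

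**The score is lightly smoothed.** It remains to write the score in the form $P_hg$, up to error $2^{-j}$. Over a short interval of noise levels, the posterior satisfies a Poincaré inequality up to a tiny error. Iterating that inequality gives dimension-free bounds on the derivatives of the score. It also gives a polynomial approximation of the score under each posterior. Averaging these local polynomials produces $P_hg$ with $h\approx1/(\Gamma j^2)$.

### 3.2 Training and Sampling

A random ReLU layer of width $(d\bar RD/\zeta)^{O(D)}$ approximates the polynomial of Lemma 1.4 to error $\zeta$. The approximation is in $L^1$, and clipping the residual is what makes this sufficient. With clipping, the algorithm runs SGD on the Huber loss, which is convex and Lipschitz. Clipping the output then gives an $L^2$ bound on the score error, and the chain rule for KL divergence gives the sampling guarantee.

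## 4 Hardness of Learning with Polynomially Many Samples

Both the quasi-polynomial dependence on $d$ and the power of $\Gamma$ in the exponent are necessary.

**Theorem 4.1.** *Fix $\sigma\in(0,1]$ and let $d$ be sufficiently large. There is a family of distributions on $\{\pm1\}^d$ satisfying A1 and A2 with $R=\sqrt d$, $\Lambda=1$, $\delta=0$ and $\Gamma=e^{6/\sigma^2}$, with the following property. Any algorithm that, for every $q$ in the family, outputs a distribution within total variation $1/4$ of $q_{\sigma^2}$ with probability $0.9$ needs*
$$\exp\big(\Gamma^{1/12}\log^2(d)/C\big)$$
*samples of $q$.*

The construction splits the coordinates into $\sqrt d$ blocks. In each block it perturbs the uniform density by a bounded function of a random polynomial of degree about $\Gamma^{1/12}\log d$. Boundedness keeps the susceptibility at most $3$. Noise weakens each perturbation, but together they remain visible. The proof is in Appendix D.

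## 5 Conclusion and Future Work

Bounded susceptibility makes the scores approximately polynomial, and this is enough for a simple form of SGD to train a diffusion model.

The result has three limitations. The exponents are far from practical, and the powers of $\log d$ in Theorems 1.2 and 4.1 differ. Only the output layer is trained, so the result does not explain the benefits of feature learning. Finally, A2 bounds the largest eigenvalue of the posterior covariance, so it excludes continuous transitions as well as first-order ones. We do not know whether a few large eigenvalues can be allowed at every noise level.

## Appendix A. Polynomial Approximation of the Score

**Notation.** In this appendix $|X|\le r$, where $r\ge1$. Hence $0\preceq\nabla m_t\preceq(r^2/t)I_d$ everywhere. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A function attached to level $t$ is evaluated at $Y_t$. Appendix F collects the identities (F1)–(F6) and justifies the differentiations and integrations by parts.

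### A.1 From light smoothing to heavy smoothing

**Lemma A.1.** *Let $T\ge4$, $0<h\le1$ and $j\ge1$. Suppose that $L\ge0$, that $\exp\int_1^TL(t)\frac{dt}t\le\Gamma$, and that $\mathbb P[\|\nabla m_t\|_{\rm op}>L(t)]\le\delta$ for $t\in[1,T]$. Put $M=4^jT^{9\Gamma j/h}$ and assume $3\delta Mr^4\log T\le1$.*

*Let $|u|\le1$, $u_t=K_{1,t}u$ and $H(t)=\|u_t\|_2^2$. If $H(1+h)\ge4^{-j}$, then $H(T)\ge1/M$.*

*Proof.* Let $\mathcal E(t)=\|\nabla u_t\|_2^2$ and $\mathcal L=\Delta+s_t\cdot\nabla$. By (F4) and (F5), for $t>1$,
$$H'=-\mathcal E,\qquad \mathcal E'=-\|\nabla^2u_t\|_2^2+2\,\mathbb E\langle\nabla u_t,\nabla s_t\nabla u_t\rangle .$$
Integration by parts gives $\mathcal E=-\mathbb E[u_t\mathcal Lu_t]$ and Bochner's identity
$$\|\mathcal Lu_t\|_2^2=\|\nabla^2u_t\|_2^2-\mathbb E\langle\nabla u_t,\nabla s_t\nabla u_t\rangle .$$
Since $\nabla s_t=(\nabla m_t-I_d)/t$, it follows that
$$t\mathcal E'=-t\|\mathcal Lu_t\|_2^2-\mathcal E+\mathbb E\langle\nabla u_t,\nabla m_t\nabla u_t\rangle .$$
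By Cauchy–Schwarz, $\mathcal E^2\le H\|\mathcal Lu_t\|_2^2$. So wherever $H>0$, the frequency $N=t\mathcal E/H$ satisfies
$$N'=\frac{\mathcal E+t\mathcal E'}H+\frac{t\mathcal E^2}{H^2}\le\frac{\mathbb E\langle\nabla u_t,\nabla m_t\nabla u_t\rangle}H .$$

By (F1), $\operatorname{Cov}(Y_1\mid Y_t)\preceq((t-1)^2r^2+t-1)I_d$. The second formula in (F2) then gives $|\nabla u_t|^2\le r^2+1/(t-1)$, which is at most $3r^2/h$ for $t\ge1+h/2$. Splitting the expectation according to whether $\|\nabla m_t\|_{\rm op}\le L(t)$, we obtain for such $t$
$$N'\le\frac{L(t)}tN+\frac{3\delta r^4}{t\,h\,H}.\tag{4}$$

We have $4^{-j}\le H\le1$ on $[1+h/2,1+h]$. So some $t_0$ in this interval has $\mathcal E/H\le4j/h$, and hence $N(t_0)\le8j/h$.

Suppose $H\ge1/M$ on $[t_0,t]$, where $t\le T$. Then (4) and Grönwall's inequality give, on this interval,
$$N\le\Gamma\big(8j/h+3\delta Mr^4\log T/h\big)\le9\Gamma j/h.$$
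Therefore $H(t)\ge4^{-j}(t/t_0)^{-9\Gamma j/h}>1/M$. By continuity, $H$ never reaches $1/M$ on $[t_0,T]$. ∎

**Corollary A.2.** *Under the hypotheses in the first paragraph of Lemma A.1, for every $g\in L^2(q_{1+h})$ there is a function $G$ with*
$$\sup|G|\le M\|g\|_2,\qquad\|P_hg-P_{T-1}G\|_{L^1(q_1)}\le2^{1-j}\|g\|_2 .$$

*Proof.* Normalize so that $\|g\|_2=1$. By Hahn–Banach, the $L^1(q_1)$ distance from $P_hg$ to the convex set $\{P_{T-1}G:|G|\le M\}$ equals
$$\sup_{|u|\le1}\Big(\mathbb E[u\,P_hg]-\sup_{|G|\le M}\mathbb E[u\,P_{T-1}G]\Big)=\sup_{|u|\le1}\big(\mathbb E[u_{1+h}\,g]-M\|u_T\|_1\big).$$
Since $|u_T|\le1$, the last expression in parentheses is at most $\sqrt{H(1+h)}-MH(T)$. If $H(1+h)\ge4^{-j}$, this is at most $0$ by Lemma A.1. Otherwise it is at most $2^{-j}$. ∎

### A.2 The score is a lightly smoothed function

Throughout this subsection, $\Gamma\ge1$, $\tau=1/(8\Gamma)$, and we assume
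$$\mathbb P[\|\nabla m_t\|_{\rm op}>\Gamma]\le\delta\qquad\text{for all }t\in[1/2,2].\tag{5}$$

**Lemma A.3 (Iterated Poincaré inequality).** *Let $1/2\le a<b\le2$ with $b-a\le\tau$, and let $k\ge1$. Let $F(y,z)$ be tensor-valued, measurable in $z$, and smooth in $y$ with derivatives of polynomial growth. Take gradients in $y$ and evaluate norms at $(Y_a,Y_b)$. Suppose that $|\nabla^kF|\le A$ everywhere and that $\mathbb E[\nabla^iF\mid Y_b]=0$ for $0\le i<k$. Then*
$$\|F\|_2\le(2(b-a))^{k/2}\|\nabla^kF\|_2+\delta^{1/4}A\,(2dr)^{Ck^2}.$$

*Proof.* We first prove the one-step bound
$$\|F-\mathbb E[F\mid Y_b]\|_2\le\sqrt{2(b-a)}\,\|\nabla F\|_2+3r^2\delta^{1/4}A',\qquad A'=\max(\|F\|_4,\|\nabla F\|_4).\tag{6}$$

Fix $z$ and write $\mathbb E_z$ for expectation given $Y_b=z$. Put $F_t=K_{a,t}F(\cdot,z)$ and $J_z(t)=\mathbb E_z|\nabla F_t(Y_t)|^2$. By (F4) and (F5),
$$\mathbb E_z|F-\mathbb E_zF|^2=\int_a^bJ_z(t)\,dt .$$
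We have $\nabla s_t\preceq2\nabla m_t\preceq4r^2I_d$. The same identities therefore give
$$J_z'\le4\Gamma J_z+8r^2\,\mathbb E_z\big[\mathbf 1\{\|\nabla m_t\|_{\rm op}>\Gamma\}\,|\nabla F_t|^2\big].$$

Now average over $z=Y_b$. The first formula in (F2), the Markov property and Jensen's inequality give
$$\|\nabla F_t\|_4\le\|\nabla F\|_4+4r\|F\|_4\le5rA'.$$
By Cauchy–Schwarz, the last term in the bound on $J_z'$ has average at most $200r^4\sqrt\delta A'^2$. Since $e^{4\Gamma(b-a)}\le2$, Grönwall's inequality yields
$$\|F-\mathbb E[F\mid Y_b]\|_2^2\le2(b-a)\|\nabla F\|_2^2+400(b-a)^2r^4\sqrt\delta A'^2 .$$
As $b-a\le1/8$, this proves (6).

Apply (6) to $F,\nabla F,\dots,\nabla^{k-1}F$. It remains to show that $\|\nabla^iF\|_4\le A(2dr)^{O(k^2)}$ for $i\le k$. Put $y_0=az/b$ and $\rho=r+\sqrt{d+4k}$. By (F1), $\mathbb E_z|Y_a-y_0|^{4k}\le\rho^{4k}$. We claim that
$$|\nabla^{k-i}F(y,z)|\le A_i(|y-y_0|+\rho)^i,\qquad A_0=A,\quad A_i=2^{i+1}A_{i-1}.$$
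Given the claim for $i-1$, integration along a segment shows
$$|\nabla^{k-i}F(y,z)-\nabla^{k-i}F(y_0,z)|\le A_{i-1}(|y-y_0|+\rho)^i .$$
Because $\mathbb E_z\nabla^{k-i}F=0$, this implies $|\nabla^{k-i}F(y_0,z)|\le A_{i-1}(2\rho)^i$. The claim for $i$ follows. Thus $\|\nabla^{k-i}F\|_4\le A_i(2\rho)^i$, which is of the required size. ∎

Fix a unit vector $v$ and let $f=v\cdot s_1$.

**Lemma A.4.** *If $\delta\le(2dr\Gamma)^{-Cj^2}$, then $\|\nabla^if\|_2\le2\,i!\,(2/\tau)^{i/2}$ for $0\le i\le j$.*

*Proof.* Since $s_t(Y_t)=-\mathbb E[B_t\mid Y_t]/t$, we have $\|v\cdot s_t\|_2\le t^{-1/2}$. This covers $i=0$.

Let $i\ge1$, $a=1-\tau$ and $f_0=v\cdot s_a$. Then $f=K_{a,1}f_0$ and $\|f_0\|_2\le1.1$. Write $\mathbb E_z$ for expectation given $Y_1=z$, and set
$$e_z(\theta,y)=e^{\theta\cdot y}\big/\,\mathbb E_ze^{\theta\cdot Y_a}.$$
Moving $z$ to $z+\tau\theta$ tilts the posterior of $Y_a$ by $e_z(\theta,\cdot)$. Hence $f(z+\tau\theta)=\mathbb E_z[f_0(Y_a)e_z(\theta,Y_a)]$.

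Let $S(z)=\nabla^if(z)$, and define the Appell polynomial
$$F(y,z)=\big\langle S(z),\nabla_\theta^ie_z(0,y)\big\rangle .$$
Differentiating the tilting identity $i$ times gives $\|S\|_2^2=\tau^{-i}\,\mathbb E[f_0F]$.

As a polynomial in $y$, $F$ has leading term $\langle S(z),y^{\otimes i}\rangle$, so $\nabla_y^iF=i!\,S$. Also $\mathbb E_z\nabla_y^le_z(\theta,Y_a)=\theta^{\otimes l}$, so $\mathbb E_z\nabla_y^lF=0$ for $l<i$. By (F3), $\sup|S|\le(2r)^{O(i^2)}$. Cauchy–Schwarz, Lemma A.3 and the bound on $\delta$ now give
$$\|S\|_2^2\le1.1\,i!\,(2/\tau)^{i/2}\|S\|_2+\tfrac14 .$$
Therefore $\|S\|_2\le1.1\,i!\,(2/\tau)^{i/2}+\frac12$. ∎

**Lemma A.5.** *Let $\delta\le(2dr\Gamma)^{-Cj^2}$ and $h=1/(256\Gamma j^2)$. There is $g\in L^2(q_{1+h})$ with $\|g\|_2\le6$ and $\|f-P_hg\|_{L^2(q_1)}\le3\cdot2^{-j}$.*

*Proof.* Let $b=1+2h$. For each $z$, let $p_z$ be the polynomial of degree less than $j$ such that
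$$\mathbb E\big[\nabla^i(f-p_z)(Y_1)\mid Y_b=z\big]=0\qquad(0\le i<j).$$
These equations form a triangular system, solved from the top degree downward. Abbreviate $p=p_{Y_b}$, evaluated at $Y_1$.

Since $4h\cdot2/\tau=(2j)^{-2}$, Lemma A.4 gives $(4h)^{i/2}\|\nabla^if\|_2\le2^{1-i}$ for $i\le j$. Apply Lemma A.3 to $\nabla^i(f-p)$ with $k=j-i$, using (F3) to bound $A=\sup|\nabla^jf|$. For $i<j$ this gives
$$(4h)^{i/2}\|\nabla^i(f-p)\|_2\le3\cdot2^{-j},\qquad\text{and so}\qquad(4h)^{i/2}\|\nabla^ip\|_2\le5\cdot2^{-i}.\tag{7}$$

Write $Y_{1+h}=Y_1+Z_1$ and $Y_b=Y_{1+h}+Z_2$. Then
$$2Y_{1+h}-Y_b=Y_1+(Z_1-Z_2),$$
and $Z_1-Z_2\sim\mathcal N(0,2hI_d)$ is independent of $(Y_1,Y_b)$. Let $\tilde p_z=e^{-h\Delta}p_z$, the polynomial with $P_{2h}\tilde p_z=p_z$. Define
$$V=\tilde p_{Y_b}(2Y_{1+h}-Y_b),\qquad g(Y_{1+h})=\mathbb E[V\mid Y_{1+h}].$$
By independence, $\mathbb E[V\mid Y_1,Y_b]=p_{Y_b}(Y_1)$. By (F6) and (7),
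$$\|g\|_2^2\le\mathbb EV^2=\sum_{i<j}\frac{(2h)^i}{i!}\|\nabla^ip\|_2^2\le25e^{1/8}\le36 .$$

Finally, $V$ is a function of $(Y_{1+h},Y_b)$, so the Markov property gives
$$P_hg(Y_1)=\mathbb E[V\mid Y_1]=\mathbb E[p_{Y_b}(Y_1)\mid Y_1].$$
Jensen's inequality and (7) with $i=0$ finish the proof. ∎

### A.3 From smoothing to polynomials

**Lemma A.6.** *Let $|G|\le A$, $\beta>0$ and $T>1+\beta$. For every $D\ge0$ there is a polynomial $p$ of degree at most $D$ with $\|p(Z)\|_2\le A$ and*
$$\|P_{T-1}G-p\|_{L^2(q_1)}\le A\,e^{r^2/(2\beta)}\sum_{k>D}\Big(\frac{1+\beta}T\Big)^{k/2}.$$

*Proof.* Let $G(\sqrt T\,\cdot)=\sum_kG_k$ be the Hermite decomposition under the standard Gaussian. Mehler's formula gives $P_{T-1}G=\sum_kT^{-k/2}G_k$. Let $p$ be the sum over $k\le D$. Then $\|p(Z)\|_2\le A$.

We have $P_1G_k(x)=\langle S_k,x^{\otimes k}\rangle/\sqrt{k!}$ for a symmetric tensor with $|S_k|=\|G_k(Z)\|_2\le A$. For $|x|\le r$, (F6) gives
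$$\mathbb E\,G_k(x+Z)^2\le A^2\sum_{l=0}^k\binom kl\frac{r^{2l}}{l!}\le A^2e^{r^2/\beta}(1+\beta)^k,$$
where we used $r^{2l}/l!\le\beta^le^{r^2/\beta}$. Average over $x\sim q$ and sum over $k>D$. The limits of the series under $q_1$ and under the Gaussian agree, because the two measures have the same null sets. ∎

*Proof of Lemma 1.4.* Replace $X$ by $X/\sqrt t$. The target level becomes $1$, and the Jacobians $\nabla m$ and the measure $dt/t$ are unchanged. We obtain error $16\cdot2^{-j}$; replacing $j$ by $j+4$ then gives the lemma.

Suppose first that the rescaled distribution has radius at most $r\in[1,\bar R]$ and satisfies the condition in A2 on $[1/2,T]$, where $4\le T\le4\bar R^4$. Take $h$ from Lemma A.5. Then $M=T^{O(\Gamma^2j^3)}$, and our bound on $\delta$ meets the requirements of Lemmas A.1 and A.5. Lemma A.5 and Corollary A.2 give a function $G$ with
$$\sup|G|\le T^{O(\Gamma^2j^3)},\qquad\|f-P_{T-1}G\|_{L^1(q_1)}\le15\cdot2^{-j}.\tag{8}$$
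In each case below, we choose $D$ so that the error in Lemma A.6 is at most $2^{-j}$.

**Case 1: $\Lambda=1$.** Before rescaling, extend $L$ by $L(t')=R^2/t'$ for $t'>R^2$. This bound on $\nabla m_{t'}$ always holds, and it increases $\Gamma$ by at most a factor $e$. So (8) holds with $r=\bar R$ and $T=4r^4$. With $\beta=r^2$ we have $(1+\beta)/T\le T^{-1/2}$, so $D=O(\Gamma^2j^3)$ suffices.

**Case 2: $\Lambda>1$ and $R^2/t\ge4\Lambda$.** Now (8) holds with $r=R/\sqrt t$ and $T=r^2/\Lambda$. With $\beta=T/4$ we have $(1+\beta)/T\le1/2$ and $r^2/(2\beta)=2\Lambda$. So $D=O(\Gamma^2j^3\log T+\Lambda)$ suffices.

**Case 3: $\Lambda>1$ and $R^2/t<4\Lambda$.** Take $r=2\sqrt\Lambda$. Then (5) holds with $8\Lambda$ in place of $\Gamma$ and with $\delta=0$. Lemma A.5 gives $g$, with $1/h=O(\Lambda j^2)$. Let $G=g\,\mathbf 1\{|g|\le36\cdot2^j\}$. Since $\|g\|_2\le6$,
$$\|P_hg-P_hG\|_{L^1(q_1)}\le\|g-G\|_{L^1(q_{1+h})}\le2^{-j}.$$
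Apply Lemma A.6 with $T=1+h$ and $\beta=h/2$, so that $(1+\beta)/T\le1-h/4$. Then $D=O(\Lambda/h^2)=O(\Lambda^3j^4)$ suffices.

In all three cases $\|p(Z)\|_2\le\sup|G|\le(2\bar R)^D$, for the value of $D$ stated in the lemma. ∎

## Appendix B. Training by Clipped SGD

Fix $t\ge\sigma^2$. Let $U=X/\sqrt t+Z$ and $f(U)=\mathbb E[-Z\mid U]=\sqrt t\,s_t(\sqrt t\,U)$.

**Lemma B.1.** *Let $\zeta\in(0,1/2]$ and $D\ge1$. Suppose each coordinate $f_i$ admits a polynomial $p$ of degree at most $D$ with $\mathbb E|f_i(U)-p(U)|\le\zeta$ and $\|p(Z)\|_2\le(2\bar R)^D$. Put $Q=C_0d\bar RD/\zeta$ for a large absolute constant $C_0$. Run Setting 1.1 with*
$$\lambda=2Q^2,\qquad c=2\sqrt{\log(2/\zeta)},\qquad\mu=Q^{-10},\qquad W=n=\lceil Q^{CD}\rceil .$$
*Then, in expectation over training and $Y_t$,*
$$t\,\mathbb E|\hat s_t(Y_t)-s_t(Y_t)|^2\le Cd\sqrt\zeta.$$

*Proof.* The rows of $\Theta$ evolve separately, so fix a coordinate $i$ and its polynomial $p$.

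**Representing $p$.** Write $p(u)=\sum_\alpha c_\alpha u^\alpha$. Each normalized Hermite polynomial of degree at most $D$ has coefficients of total absolute value at most $(1+\sqrt D)^D$. Hence $\sum_\alpha|c_\alpha|\le Q^{O(D)}$. Gaussian integration by parts gives
$$u^\alpha=\mathbb E_w\big[\mathrm{He}_\alpha(w)(w\cdot u)^{|\alpha|}\big]\big/|\alpha|!.$$

For $|x|\le\lambda$, Taylor's formula writes $x^k$ as an affine function plus $\int_{-\lambda}^\lambda k(k-1)(-b)^{k-2}\,\mathrm{ReLU}(x+b)\,db$. The averages of $\mathrm{ReLU}(x+b)$ over $b\in[\lambda,3\lambda/2]$ and $b\in[3\lambda/2,2\lambda]$ are $x+5\lambda/4$ and $x+7\lambda/4$. These span the affine functions. So there is a function $\omega_k$ with $|\omega_k|\le C(k+1)^2\lambda^k$ such that
$$\mathbb E_b[\omega_k(b)\,\mathrm{ReLU}(x+b)]=x^k\qquad(|x|\le\lambda).$$

Put $a(w,b)=\sum_\alpha c_\alpha\mathrm{He}_\alpha(w)\,\omega_{|\alpha|}(b)/|\alpha|!$. The two quantities
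$$\mathbb E_b\big[a(w,b)\,\mathrm{ReLU}(w\cdot U+b)\big]\qquad\text{and}\qquad\sum_\alpha c_\alpha\mathrm{He}_\alpha(w)(w\cdot U)^{|\alpha|}/|\alpha|!$$
agree unless $|w\cdot U|>\lambda$. That event has probability at most $3e^{-Q^2/2}$, because it requires $|U|>2Q$ or $|w\cdot U|>Q|U|$. Both quantities have $L^2$ norm $Q^{O(D)}$. By Cauchy–Schwarz their $L^1$ distance is at most $Q^{O(D)}e^{-Q^2/4}\le\zeta$. The second quantity averages over $w$ to $p(U)$.

Let $\theta^*_k=a(w_k,b_k)/\sqrt W$. Given $U$, the value $\theta^*\cdot\varphi(U)$ is an average of $W$ independent terms, whose overall second moment is $Q^{O(D)}$. Therefore
$$\mathbb E|\theta^*\cdot\varphi(U)-f_i(U)|\le2\zeta+Q^{O(D)}/\sqrt W\le3\zeta .$$
Also $\mathbb E|\theta^*|^2\le Q^{O(D)}$ and $\mathbb E|\varphi(U)|^2\le7Q^4$.

**Optimization.** Let $\psi$ be the Huber loss, defined by $\psi(0)=0$ and $\psi'=\mathrm{clip}_{2c}$. Given the features, row $i$ performs SGD on the convex function
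$$\mathcal R(\theta)=\mathbb E\,\psi(\theta\cdot\varphi(U)+Z^{(i)}),$$
where $Z^{(i)}$ is the $i$th coordinate of $Z$. Telescoping the squared distance to $\theta^*$ and using convexity shows that the averaged iterate $\bar\theta$ satisfies
$$\mathbb E[\mathcal R(\bar\theta)-\mathcal R(\theta^*)]\le\frac{\mathbb E|\theta^*|^2}{2\mu n}+2\mu c^2\,\mathbb E|\varphi(U)|^2\le\zeta .$$

**From Huber risk to score error.** Let $\xi=\mathrm{clip}_c(-Z^{(i)})$, $\bar f=\mathbb E[\xi\mid U]$ and $\hat f=\mathrm{clip}_c(\bar\theta\cdot\varphi(U))$. The choice of $c$ gives
$$\|\bar f-f_i\|_2\le\|\xi+Z^{(i)}\|_2\le\zeta.$$
The variables $\xi,\bar f,\hat f$ lie in $[-c,c]$, so $\psi$ is quadratic on their differences. Clipping a prediction moves it toward $\xi$, and $\psi$ is $2c$-Lipschitz. Hence
$$\begin{aligned}\tfrac12\mathbb E(\hat f-\bar f)^2&=\mathbb E\psi(\hat f-\xi)-\mathbb E\psi(\bar f-\xi)\\&\le\mathbb E\psi(\bar\theta\cdot\varphi-\xi)-\mathbb E\psi(\bar f-\xi)\\&\le\mathbb E[\mathcal R(\bar\theta)-\mathcal R(\theta^*)]+12c\zeta .\end{aligned}$$
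Thus $\mathbb E(\hat f-f_i)^2=O(c\zeta)=O(\sqrt\zeta)$. Sum over $i$. ∎

## Appendix C. Sampling and the End-to-End Bounds

The next lemma is a standard estimate, included for completeness.

**Lemma C.1.** *Assume A1, and let $t_k=\sigma^2(1+\kappa)^k$ for $0\le k\le k_*$. The law $\hat q$ of the sampler (2), run from $t_{k_*}$ down to $t_0$, satisfies*
$$\mathsf{KL}(q_{\sigma^2}\,\|\,\hat q)\le\frac{R^2}{2t_{k_*}}+\frac{\kappa\bar R^2}2+\frac\kappa2\sum_{k=1}^{k_*}t_k\,\mathbb E|\hat s_{t_k}-s_{t_k}|^2 .$$

*Proof.* We use the chain rule and data processing. By convexity of KL, the initialization costs at most $R^2/(2t_{k_*})$.

Consider a step from $b$ to $a$, and let $\nu=1/a-1/b=\kappa/b$. By (F1), the true transition given $X$ is Gaussian. The sampler uses the same Gaussian with $X$ replaced by $\hat m_b(y)=y+b\hat s_b(y)$. Averaging over $X$ lowers the KL cost by a conditional mutual information, so the expected cost of the step is
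$$\tfrac\nu2\,\mathbb E|X-\hat m_b(Y_b)|^2-\mathrm I(X;Y_a\mid Y_b).$$

Let $e(t)=\mathbb E|X-m_t(Y_t)|^2$, which is nondecreasing and at most $R^2$. The I-MMSE identity [GSV05] gives
$$\mathrm I(X;Y_a\mid Y_b)=\tfrac12\int_{1/b}^{1/a}e(1/x)\,dx\ge\tfrac\nu2e(a).$$
So the step costs at most $\frac\nu2(e(b)-e(a))+\frac{\kappa b}2\mathbb E|\hat s_b-s_b|^2$. Bound $\nu$ by $\kappa/\sigma^2$ and telescope. ∎

*Proof of Theorem 1.3.* Choose $j=O(\log(2/\eta))$ so that $\zeta=2^{-j}$ satisfies $C\sqrt\zeta\le\eta$. Lemma 1.4 with $\Lambda=1$ and Lemma B.1 give $t\,\mathbb E|\hat s_t-s_t|^2\le\eta d$, at the stated cost. The excess risk of $\hat m_t$ equals $t^2\,\mathbb E|\hat s_t-s_t|^2$. ∎

*Proof of Theorem 1.2.* Let $\varepsilon'=\varepsilon/8$ and $\kappa=\varepsilon'^2/(2\bar R^2)$. Let $k_*$ be minimal with $t_{k_*}\ge2R^2/\varepsilon'^2$. Then $\kappa k_*=O(\ell)$.

Choose $j=O(\ell)$ so that $\zeta=2^{-j}$ satisfies $C\kappa k_*d\sqrt\zeta\le\varepsilon'^2$. The bound on $\delta$ lets us apply Lemma 1.4 at every level, with $D=O((\Gamma^2+\Lambda^3)\ell^4)$. Lemmas B.1 and C.1 then give
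$$\mathbb E\,\mathsf{KL}(q_{\sigma^2}\|\hat q)\le\varepsilon'^2.$$
By Pinsker's and Markov's inequalities, the total variation error exceeds $\varepsilon$ with probability at most $1/128$.

The total cost is $k_*Q^{O(D)}$, where $\log Q=O(\ell+\log(\Gamma\Lambda))$. This is at most $\exp(C(\Gamma+\Lambda)^4\ell^5)$. ∎

## Appendix D. Proof of the Lower Bound

*Proof of Theorem 4.1.* Let $b=\lfloor\sqrt d\rfloor$. Let $D$ be the largest odd integer at most $\Gamma^{1/12}\log(d)/16$, and let $M=\binom bD$. For large $d$ we have $M\ge d^{D/3}$. For $x\in\{\pm1\}^b$ and $a\sim\mathcal N(0,I_M)$, put
$$\Psi(x)=M^{-1/2}\Big(\prod_{i\in S}x_i\Big)_{|S|=D},\qquad g(x)=\sin\langle a,\Psi(x)\rangle .$$
Since $g$ is odd, $1+g/2$ is a density relative to the uniform measure. Let $q$ be the product of $b$ such blocks, with independent vectors $a$. Any remaining coordinates are uniform.

**The assumptions hold.** In each block, the posterior has density at most $3$ relative to a product measure on $\{\pm1\}^b$. Different blocks remain independent. So $\operatorname{Cov}(X\mid Y_t=y)\preceq3I_d$ for all $t$ and $y$, and $L(t)=3/t$ gives A2.

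**After noising, $q$ is far from uniform.** Let $\pi$ be the uniform measure on the cube convolved with $\mathcal N(0,\sigma^2I_d)$. Let $1-\rho$ be the minimum mean-square error of one uniform sign at this noise level. The best linear estimator shows $1-\rho\le1/2$, and the sign estimator shows $1-\rho\le2e^{-1/(2\sigma^2)}$. Thus $\log(1/\rho)\le4\Gamma^{-1/12}$, and $\rho^D\ge d^{-1/4}$.

Relative to the corresponding marginal of $\pi$, a noisy block has density $1+\bar g/2$, where
$$\bar g(y)=\sum_S\hat g(S)\prod_{i\in S}\tanh(y_i/\sigma^2),\qquad\|\bar g\|_{L^2(\pi)}^2=\sum_S\rho^{|S|}\hat g(S)^2 .$$
For $|S|=D$, Gaussian integration by parts gives $\mathbb E_a[a_S\hat g(S)]=(eM)^{-1/2}$. Hence $\mathbb E_a\hat g(S)^2\ge1/(eM)$, and $\mathbb E_a\|\bar g\|^2\ge\rho^D/e$.

Since $|\bar g|\le1$, the Hellinger affinity of a noisy block with that marginal is at most $1-\|\bar g\|^2/48$. Affinities multiply across blocks, so
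$$\mathbb E\,[1-\mathsf{TV}(q_{\sigma^2},\pi)]\le\big(1-d^{-1/4}/(48e)\big)^b=o(1).$$

**Few samples look uniform.** To sample a block, draw $x$ uniformly, keep it with probability $(1+g(x)/2)/2$, and otherwise output $-x$. Given $n'$ uniform draws $x_l$, the values $\langle a,\Psi(x_l)\rangle$ are jointly Gaussian. Their covariance $\Sigma$ satisfies $\mathbb E|\Sigma-I|^2\le n'^2/M$. Pinsker's inequality gives
$$\mathsf{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))\le2|\Sigma-I|.$$
If these values were independent standard Gaussians, the outputs would be exactly uniform. So, after averaging over the family, $n'$ samples of $q$ are within total variation $2bn'/\sqrt M$ of $n'$ uniform samples.

**A learner gives a test.** Run the learner on $n$ samples to obtain $\hat q$. Let $A$ be a set with $\hat q(A)-\pi(A)=\mathsf{TV}(\hat q,\pi)$. Add noise to one more sample to obtain $Y$, and consider the statistic $\mathbf 1_A(Y)-\pi(A)\in[-1,1]$.

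On uniform samples its mean is $0$. If the learner succeeds and $\mathsf{TV}(q_{\sigma^2},\pi)\ge0.99$, its conditional mean is at least $0.49$. Under a random $q$, its mean is therefore at least $0.89\cdot0.49-0.11>0.3$. It follows that $2b(n+1)/\sqrt M\ge0.15$, and so $n\ge d^{\Omega(D)}$. ∎

## Appendix E. Distributions Satisfying the Assumption

Call $q$ *$\chi$-stable* if $\operatorname{Cov}(X\mid Y_t=y)\preceq\chi I_d$ for all $t$ and $y$. Such a distribution satisfies A2 with $\Lambda=1$, $\delta=0$ and $\Gamma=e^{2\chi/\sigma^2}$.

**Spin systems.** On $\{\pm1\}^d$, the posterior is $q$ under the external field $y/t$. So $\chi$-stability means a covariance bound under all external fields, a property that passes to marginals. It holds in each of the following cases.

- For $q\propto\exp(x^\top Jx/2+\theta\cdot x)$ with $0\preceq J\prec I$, the Poincaré inequality of [EKZ22], applied to linear functions, gives $\chi=1/(1-\|J\|_{\rm op})$.
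- For ferromagnets, each covariance under any field lies between $0$ and the zero-field correlation [DSS23]. So one may take $\chi=\max_i\sum_l\mathbb E_0[x_ix_l]$, where $\mathbb E_0$ is expectation at zero field.
- For homogeneous strongly Rayleigh measures, the covariance under any field has nonpositive off-diagonal entries and zero row sums. So $\chi=2$.

**Closure.** Products and isometric embeddings preserve $\chi$-stability. Reweighting by a function with values in $[1,\beta]$ multiplies each posterior density by at most $\beta$. It therefore gives a $\beta\chi$-stable distribution.

**Mixtures.** Let $q$ be a mixture of $k$ components that are $\chi$-stable and satisfy A1, with means pairwise at least $\Delta$ apart. Taking $y=t\theta$ and $t\to\infty$ bounds the Hessian of each component's log moment generating function by $\chi I_d$. So each component is $\chi$-subgaussian. The nearest-mean rule applied to $Y_t$ therefore errs with probability at most $ke^{-\Delta^2/(8(\chi+t))}$.

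The law of total covariance gives
$$\|\operatorname{Cov}(X\mid Y_t)\|_{\rm op}\le\chi+4R^2\,\mathbb P[\text{the rule errs}\mid Y_t].$$
By Markov's inequality, the susceptibility exceeds $2\chi$ with probability at most $4kR^2\chi^{-1}e^{-\Delta^2/(8(\chi+t))}$. So A2 holds with
$$\Gamma=e^{4\chi/\sigma^2},\qquad\Lambda=\max\Big\{1,\ 16\frac{R^2}{\Delta^2}\log\frac{4kR^2}{\chi\delta}\Big\},$$
provided $R^2/\Lambda\ge\chi$. The value of $\delta$ required in Theorem 1.2 does not depend on $\Lambda$, so this choice is not circular.

## Appendix F. Utility Results

Assume $|X|\le r$ and $0<a<b$.

**Posteriors.** Given $Y_b=z$, the law of $X$ is proportional to $e^{x\cdot z/b-|x|^2/(2b)}q(dx)$. The Brownian bridge formula gives
$$Y_a=\tfrac abz+\big(1-\tfrac ab\big)X+\sqrt{a(b-a)/b}\;Z,\tag{F1}$$
with $Z$ independent of $X$. The conditional density of $Y_a$ is also proportional to $q_a(y)e^{-|y-z|^2/(2(b-a))}$. Differentiating these two descriptions in $z$ gives
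$$\nabla K_{a,b}u=\frac abK_{a,b}\nabla u+\frac{\operatorname{Cov}(u(Y_a),X\mid Y_b)}b,\qquad\nabla K_{a,b}u=\frac{\operatorname{Cov}(u(Y_a),Y_a\mid Y_b)}{b-a}.\tag{F2}$$
The second formula does not require $u$ to be smooth.

For $i\ge1$, the tensor $\nabla^im_1$ is the posterior cumulant of $X$ of order $i+1$. Its expansion in moments has coefficients of total absolute value at most $(i+1)^{i+1}$, and each term has norm at most $r^{i+1}$. So for a unit vector $v$,
$$\sup|\nabla^i(v\cdot s_1)|\le1+((i+1)r)^{i+1}.\tag{F3}$$

**Regularity.** Let $u$ have polynomial growth. By (F1) and the boundedness of $X$, the function $K_{a,t}u$ is smooth for $t>a$. Its derivatives have polynomial growth, locally uniformly in $t$. If $u$ is smooth with derivatives of polynomial growth, the spatial derivatives of $K_{a,t}u$ extend continuously to $t=a$, with the same kind of bounds. All the measures involved have Gaussian tails. This justifies the differentiations under expectations and the integrations by parts in Appendix A.

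**Evolution identities.** Let $\square=\partial_t-\frac12\Delta-s_t\cdot\nabla$. The heat equation for $q_t$ gives $(\partial_t-\frac12\Delta)(\Phi_tq_t)=q_t\,\square\Phi_t$. Since $K_{t,b}\Phi_t=P_{b-t}(\Phi_tq_t)/q_b$, for $t<b$ we have
$$\frac d{dt}\mathbb E[\Phi_t(Y_t)\mid Y_b]=\mathbb E[\square\Phi_t(Y_t)\mid Y_b].\tag{F4}$$
The same identity holds without conditioning.

For $u_t=K_{a,t}u$ we have $\square u_t=0$, and hence $\square\nabla u_t=\nabla s_t\nabla u_t$. The product rule gives
$$\square u_t^2=-|\nabla u_t|^2,\qquad\square|\nabla u_t|^2=-|\nabla^2u_t|^2+2\langle\nabla u_t,\nabla s_t\nabla u_t\rangle .\tag{F5}$$
For tensor-valued $u$, sum these over the entries.

**Parseval's identity.** For a polynomial $p$ and $h>0$, the Hermite expansion of $p(y+\sqrt h\,\cdot)$ gives
$$\mathbb E\,p(y+\sqrt hZ)^2=\sum_{i\ge0}\frac{h^i}{i!}\,|\nabla^iP_hp(y)|^2 .\tag{F6}$$
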